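\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\title{\bf Linear Features of Minimal Bayes Error for Two Gaussian Classes in Fully Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the choice of $k$ linear features that minimize the Bayes error for two equiprobable Gaussian classes with arbitrary means and covariance matrices. An optimal subspace is described by the nodes of a Gauss--Radau quadrature generated by its own decision surface. The nodes solve a self-consistent secular equation, and once a bounded number of scalars is fixed, successive approximations to this equation converge at a rate independent of the dimensions and the spectral gaps. As a consequence, we obtain a fully polynomial approximation scheme: exactly $k$ features, with error within $\varepsilon$ of the minimum, are found in time polynomial in the input length and $1/\varepsilon$, where $k$ is part of the input.
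\end{abstract}
\begin{small}\textbf{Keywords:} Supervised dimension reduction; Bayes error; Heteroscedastic discriminant analysis; Gauss--Radau quadrature; Approximation scheme.
\end{small}

\section{Introduction}

A classifier for high-dimensional data is often built on a small number of linear features, whose natural measure of quality is the Bayes error remaining after the projection. The basic model consists of two Gaussian classes \cite{Fukunaga}. If their covariance matrices coincide, the Fisher direction loses nothing. If their means coincide, one selects extreme generalized eigenvectors of the covariance matrices \cite{Kadota,Dwivedi}. When both differ, Anderson and Bahadur \cite{Anderson} found a one-parameter family of directions that solves the problem of one linear discriminant. For several features, the minimization of the error is a nonconvex problem whose objective has no closed form.

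This problem was studied by Guseman, Peters and Walker \cite{Guseman}, who derived necessary conditions of optimality. Much of the later work replaces the error by a surrogate. The divergence and the Bhattacharyya and Chernoff distances are optimized by local methods in \cite{Saon,Rueda}. Particular spectral projections are compared through the Chernoff information in \cite{Vogelstein}. Chen and Kortje \cite{Chen} construct two projections for the Kullback--Leibler divergence, each adapted to its own range of parameters. The theoretical difficulty of the Bayes error itself is pointed out in \cite{Lartigue}. To our knowledge, no algorithm with running time polynomial in both $k$ and $1/\varepsilon$ was known to come within $\varepsilon$ of the minimal error.

In this paper, we construct such an algorithm. It also attains the factor $1+\varepsilon$ if the time is allowed to depend polynomially on the variance ratios and the Mahalanobis distance between the classes (Theorem \ref{T2}).

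The obstacle is the number of unknowns. The stationarity condition leaves $k$ real parameters, which are roots of a secular equation whose coefficients are functions depending on the solution. A search through the roots is exponential in $k$, while the number of Taylor coefficients needed to describe the functions grows with the accuracy. We show that a bounded number of coefficients determines the rest. Indeed, the passage from the coefficients to the roots loses a fixed power of a certain large parameter, whereas the passage back gains any prescribed power. The first estimate rests on the observation that the second moments on the decision surface form a positive Hankel form.

Several ingredients are classical. We use the standard argument on quasi-orthogonal polynomials \cite{Akhiezer}. Spans of resolvent vectors with self-consistent poles are familiar from optimal model reduction \cite{Gugercin}. The principle that finitely many modes determine the solution of a smoothing equation goes back to Foias and Prodi \cite{Foias}.

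\section{Preliminaries}

Consider the classes $\mathcal N(0,\Sigma_0)$ and $\mathcal N(\delta,\Sigma_1)$ in $\mathbb R^n$, with rational parameters and positive definite covariance matrices. For a subspace $V$ with a basis matrix $X$, let $p_0,p_1$ be the class densities of the features $X^Tx$, and put
$$
\err(V)=\frac12\int\min(p_0,p_1),\qquad \err_k=\min_{\dim V=k}\err(V),\quad 1\le k<n.
$$
Enlarging $V$ does not increase the error. Let $\kappa\ge2$ bound $\delta^T\Sigma_0^{-1}\delta$, the eigenvalues of $\Sigma_0^{-1}\Sigma_1$ and their reciprocals, and let $0<\varepsilon<1/2$. The symbol $\poly$ denotes a positive quantity bounded by a fixed power of $n\kappa/\varepsilon$. A large absolute integer $k_0$ is chosen at the end. The powers in $\poly$ may depend on $k_0$, while the absolute constants $c,C>0$, which vary from line to line, do not.

Let $Q\ne0$ be a polynomial of degree at most two in a standard Gaussian vector, and let $t>0$. Then
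\begin{equation}\label{1}
\mathbb P(|Q|\le t\|Q\|_2)\le C\sqrt t,\qquad
\mathbb P(|Q|\le t\|Q\|_2)\ge c\min(1,t^2)\ \text{ if }\E Q=0 .
\end{equation}
The first inequality is due to Carbery and Wright \cite{Carbery}. For the second, take $\|Q\|_2=1$. The hypercontractive bound $\|Q\|_4\le3$ \cite{Janson} gives $\mathbb P(\pm Q>0)\ge c$. If $\mathbb P(|Q|\le t)\le c/2$, apply the inequality $\E|f-\E f|\le C\,\E|\nabla f|$ \cite{Pisier} to $Q$ clipped to $[-t,t]$. Since $\E|\nabla Q|^2\le2$, we get $ct\le C\,\mathbb P(|Q|\le t)^{1/2}$.

Put $S(\xi)=\int p_0^{\xi}p_1^{1-\xi}$, let $\alpha\in(0,1)$ minimize $S$, and let $\beta=1-\alpha$. The residue theorem gives
\begin{equation}\label{2}
\err(V)=\frac1{4\pi i}\int_{\re\xi=\alpha}\frac{S(\xi)\,d\xi}{\xi(1-\xi)},
\end{equation}
and the same formula holds on every vertical line crossing $(0,1)$.

\begin{lemma}\label{L1}
Let $\Sigma_0=I$. The function $\log\err(V)$ has Lipschitz constant $\poly$ with respect to $\delta$, $\Sigma_1$ and an orthonormal basis of $V$. It can be evaluated with accuracy $1/\poly$ in time $\poly$.
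\end{lemma}
\begin{proof}
Under the Gaussian density $p_0^\alpha p_1^\beta/S(\alpha)$, the polynomial $\log(p_0/p_1)$ is centered and has variance at most $\poly$. Hence \eqref{1} yields $\err(V)\ge S(\alpha)/\poly\ge e^{-\poly}$. The probability density proportional to $\min(p_0,p_1)$ therefore has second moment at most $\poly$. The derivatives of $\log p_0(y)$ and $\log p_1(y)$ with respect to the parameters are at most $\poly\cdot(1+|y|^2)$, which proves the first statement. For the second, choose a line in \eqref{2} at distance at least $1/\poly$ from $0$ and $1$ on which $|S|\le CS(\alpha)$. Truncate it at height $\poly$ and take a Riemann sum.
\end{proof}

We make three reductions. First, a change of coordinates, computed to high precision, and a perturbation of size $1/\poly$ make $\Sigma_0=I$ and $\Sigma_1$ diagonal, with all eigenvalue gaps and all $|\delta_j|$ at least $1/\poly$. This changes every $\log\err(V)$ by at most $\varepsilon/10$.

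Second, from now on $V$ minimizes $\log\err(V)+\varepsilon\dim V/(10n)$ over $\dim V\le k$, and we rename its dimension $k$. By Lemma \ref{L1}, it suffices to produce a polynomial list of subspaces containing one within a prescribed distance $1/\poly$ of $V$. The matrix $(X^T(\Sigma_1-\Sigma_0)X,\ X^T\delta)$, with orthonormal $X$, has all $k$ singular values at least $1/\poly$. Otherwise, after a small perturbation, one feature would be independent of the class and of the other features, and its removal would improve the penalized objective.

Third, we may assume $k>k_0$. Bienstock \cite{Bienstock} proved that for a fixed number of quadratic inequalities, one of which is strictly convex, one can either certify infeasibility or find an $\eta$-feasible point in time polynomial in the input length and $\log(1/\eta)$. For $k\le k_0$, we enumerate the entries of $X^T\Sigma_1X$ and $X^T\delta$ on a grid and apply this result, adding the conditions $X^TX=I$ and $\mathrm{tr}\,X^TX\le k$.

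Now rescale the coordinates so that $\beta\Sigma_0+\alpha\Sigma_1=I$, and put $A=(\Sigma_1-\Sigma_0)/\tau$, $\mu=\delta/\tau$. Choose $\tau>0$ and an orthonormal basis $X$ of $V$ so that
$$
B=X^TAX=\mathrm{diag}(b_1,\dots,b_k),\qquad |b_1|\ge\dots\ge|b_k|,\qquad |b_{k_0}|=1,
$$
and let $m=X^T\mu$. By the second reduction, $\tau$, $1/\tau$ and the condition number of $(B,m)$ are at most $\poly$. The polynomial $P(z)=(1-\alpha\tau z)(1+\beta\tau z)$ lies between $1/\poly$ and $\poly$ on the convex hull of the spectrum of $A$. Denote
$$
\gamma_j=m_j\sqrt{P(b_j)},\qquad \chi(z)=\det(z-B),\qquad G_0(z)=m^T(z-B)^{-1}m .
$$
The variables $\xi,\zeta,z$ are always related by $\xi=\alpha+\zeta/\tau$ and $\zeta=-1/z$. Gaussian integration gives
\begin{equation}\label{3}
\begin{split}
-2\log S={}&\log\det(I+\zeta B)-(1-\xi)\log\det(I-\alpha\tau B)\\
&-\xi\log\det(I+\beta\tau B)+\tau^2\xi(1-\xi)\,zG_0(z).
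\end{split}
\end{equation}
The last term equals $\zeta P(z)G_0(z)$. Since $S'(\alpha)=0$, we obtain
\begin{equation}\label{4}
\varphi(\zeta):=\frac{S(\xi)}{S(\alpha)}=\prod_{j=1}^k(1+\zeta b_j)^{-1/2}\exp\Big\{\frac{\zeta b_j}2+\frac{\zeta^2\gamma_j^2}{2(1+\zeta b_j)}\Big\}=\E e^{\zeta\ell},
\end{equation}
where $y\in\mathbb R^k$ is standard Gaussian and
$$
\ell=\sum_j\ell_j,\qquad \ell_j=b_j(1-y_j^2)/2-\gamma_jy_j .
$$
In these coordinates, the quadric $\ell=0$ is the decision surface. Let $f_0$ be the density of $\ell$ at zero, and define
$$
\langle J\rangle=\frac1{2\pi if_0}\int_{i\mathbb R}\varphi J\,d\zeta .
$$
To a real affine function $a=a_0+\sum a_jy_j$ we assign the rational functions
$$
a[z]=a_0+\sum_j\frac{a_j\gamma_j}{z-b_j},\qquad J_a(z)=a[z]^2+\sum_j\frac{a_j^2z}{z-b_j},
$$
so that $\E a^2e^{\zeta\ell}=\varphi J_a$. For $s=0$ or $\re s\ne0$, put $g_a(s)=\langle J_a/(1+\zeta s)\rangle$ and $h(s)=\langle1/(1+\zeta s)\rangle$. Fourier inversion yields
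\begin{equation}\label{5}
(a,a'):=\E[aa'\mid\ell=0]=\langle a[z]a'[z]\rangle+\sum_{j\ge1}h(b_j)a_ja'_j,\qquad \|a\|^2:=(a,a).
\end{equation}
Finally, introduce the large parameter $R$ and the weight $H$ by
$$
R^2=k_0+\sum_j\frac{\gamma_j^2}{1+b_j^2}+\sum_j\frac{b_j^2}{b_2^2},\qquad H(z)=\frac{1+|z|^2}{|\im z|}.
$$
Note that $R\le\poly$ and $\E\ell^2\le R^Cb_2^2$. We call a function \emph{tame} on a set if its modulus there is at most $(RH)^C$. For real $b$, both $|z-b|/|i-b|$ and its reciprocal are at most $CH(z)$.

\section{The extremal problem for the Bayes error}

We begin with three estimates for the decision surface. They do not use the optimality of $V$.

\begin{lemma}\label{L2}
We have $f_0\ge R^{-C}/|b_2|$. For a real affine function $a$, put $a_*=a_0-a_1\gamma_1/b_1-a_2\gamma_2/b_2$ and $\vartheta=a_1^2/b_1+a_2^2/b_2$. Then
\begin{equation}\label{6}
a_*^2+\sum_{j\ge3}a_j^2+|\vartheta|+\frac{a_1^2+a_2^2}{b_2^2}\le R^C\|a\|^2 .
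\end{equation}
For $a\ne0$, the functions $a[z]/\|a\|$ and $J_a/\|a\|^2$ are tame on $\mathbb C\setminus\mathbb R$.
\end{lemma}
\begin{proof}
Let $w_j=y_j+\gamma_j/b_j$ for $j=1,2$, and let $\ell''=\sum_{j\ge3}\ell_j$. With a constant $\ell^\circ$ and $Q=2(\ell^\circ+\ell'')$, we have $2\ell=Q-b_1w_1^2-b_2w_2^2$. Write $a=L+a^\circ$, where $L=a_1w_1+a_2w_2$ and $a^\circ=a_*+\sum_{j\ge3}a_jy_j$.

Put $\lambda=b_2/b_1$, so that $1/R\le|\lambda|\le1$. The flow $\dot w_1=\lambda w_2$, $\dot w_2=-w_1$ preserves $\ell$ and the Lebesgue measure. On the surface $\ell=0$,
\begin{gather*}
\ddot L=-\lambda L,\qquad \dot L^2+\lambda L^2=\lambda\vartheta Q,\\
w_1L+w_2\dot L=a_1Q/b_1,\qquad \lambda w_2L-w_1\dot L=a_2Q/b_1 .
\end{gather*}
Start the flow in the region $|w|\le4R$ and run it for time $R^{-2}$. The Gaussian density changes by a bounded factor. Since $\dddot a=-\lambda\dot a$, the time average of $a^2$ is at least $R^{-C}$ times the initial value of $a^2+\dot a^2+\ddot a^2$. The identities above therefore give
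\begin{equation}\label{7}
\E\Big[\frac{f_1(-\ell'')}{f_0}\Big((a^\circ)^2+|\vartheta Q|+\frac{a_1^2+a_2^2}{b_2^2}Q^2\Big)\Big]\le R^C\|a\|^2,
\end{equation}
where $f$ is the density of $\ell_1+\ell_2$ and $f_1$ is its part coming from $|w|\le4R$. We claim that
\begin{equation}\label{8}
\mathbb P\big\{f_1(-\ell'')\ge R^{-C}\max(f_0,1/|b_2|)\big\}\ge R^{-C}.
\end{equation}

On $[-2,2]$, each of $\ell_1,\ell_2$ takes all values of modulus at most $|b_2|/2$ and has derivative of modulus at most $R^C|b_2|$. Hence $f_1(x)\ge R^{-C}/|b_2|$ for $|x|\le|b_2|/2$. By \eqref{1}, $|\ell''|\le|b_2|/2$ with probability at least $R^{-C}$. This proves the bound for $f_0=\E f(-\ell'')$. It also proves \eqref{8} when $f_0|b_2|$ is at most a fixed power of $R$.

For larger $f_0$, note that $f-f_1\le C/|b_2|$, since outside the region one partial derivative of $\ell_1+\ell_2$ has modulus at least $|b_2|$. By \eqref{4}, the characteristic function $\phi$ of $\ell_1+\ell_2-\ell^\circ$ satisfies $|\phi(t)|+|t\phi'(t)|\le R^C/|tb_2|$. Splitting the inversion integral and integrating its outer part by parts, we get
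$$
f(x)=\frac1{2\pi}\int_{|t|\le1/|x-\ell^\circ|}\phi(t)\,dt+O(R^C/|b_2|).
$$
Thus $f(-\ell'')$ differs from a constant by at most $R^C\big(1+\big|\log(|Q|/\|Q\|_2)\big|\big)/|b_2|$. By \eqref{1}, $\E|f(-\ell'')-f_0|\le R^C/|b_2|$, and the Markov inequality completes the proof of \eqref{8}.

Since $|b_3|\ge1$, we have $\|Q\|_2\ge1$. By \eqref{1}, the inequalities $|Q|\ge R^{-C}$ and $|a^\circ|\ge R^{-C}\|a^\circ\|_2$ hold on at least half of the event \eqref{8}. Now \eqref{7} implies \eqref{6}. Tameness follows from \eqref{6} if for $j=1,2$ we use the identities
$$
\frac{\gamma_j}{z-b_j}=-\frac{\gamma_j}{b_j}+\frac{z\gamma_j}{b_j(z-b_j)},\qquad \frac z{z-b_j}=-\frac z{b_j}+\frac{z^2}{b_j(z-b_j)} .
$$
\end{proof}

Let $\Lambda$ be the contour $\zeta=it-\frac1{10}\,\mathrm{sgn}(b_1)\min(|t|,1/|b_2|)$, $t\in\mathbb R$. On it, $z$ belongs to the sector $\Omega'=\{z\ne0:|\re z|\le|\im z|/10\}$, and $H(z)\le C(1+|\zeta|)^2/|\zeta|$.

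\begin{lemma}\label{L3}
Let $j\ge1$ and $l\ge0$. If $k_0$ is large enough in terms of $j,l$, then
$$
\frac1{f_0}\int_\Lambda|\varphi|\,|\zeta|^j(1+|\zeta|)^l\,|d\zeta|\le C_{j,l}R^{C-j}.
$$
\end{lemma}
\begin{proof}
If $|\re w|\le|\im w|/10$ and $\re w\le1/10$, then
$$
\re\frac{w^2}{1+w}=\frac{\re w^2+|w|^2\re w}{|1+w|^2}\le-\frac{3|w|^2}{4|1+w|^2}.
$$
Integration along the segment $[0,w]$ gives $\re(w-\log(1+w))\le-\frac3{16}\log(1+|w|^2)$. With $w=\zeta b_r$, apply the first bound to all terms of \eqref{4} containing $\gamma_r$, and the second to the remaining factors with $r\ge3$. Estimating the factors with $r=1,2$ directly, we obtain
$$
|\varphi|\le\frac C{|tb_2|}\exp\Big\{-c\Big(\sum_r\frac{\gamma_r^2t^2}{1+t^2b_r^2}+|b_1|\min(|t|,|b_2|^{-1})+\sum_{r\ge3}\log(1+t^2b_r^2)\Big)\Big\}.
$$
Put $t_*=\min(|t|,1)$. The first sum is at least $t_*^2\sum\gamma_r^2/(1+b_r^2)$, and the middle term is at least $t_*|b_1/b_2|$. The last sum is at least $\frac12t_*^2\sum_{r\ge3}b_r^2/b_2^2$, and also at least $(k_0-2)\log(1+t^2)$. Since $x^2\ge x-1$, it follows that
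$$
|\varphi|\le C|tb_2|^{-1}e^{-cRt_*}(1+t^2)^{-ck_0}.
$$
It remains to integrate and use the bound for $f_0$.
\end{proof}

The same decay at infinity holds between $\Lambda$ and the imaginary axis, so all the integrals $\langle\cdot\rangle$ below may be taken over $\Lambda$.

\begin{lemma}\label{L4}
Let $\varepsilon_0>0$. If $k_0$ is large enough, then every real affine function $a$ satisfies
$$
\big|g_a(s)-\|a\|^2\big|\le\varepsilon_0\|a\|^2,\qquad |s|\le8,\quad|\im s|\le2|\re s| .
$$
\end{lemma}
\begin{proof}
Let $\|a\|=1$, fix an integer $N$, and take $k_0>4N$. Replacing $(\ell,s)$ by $(-\ell,-s)$ if necessary, we may assume that $2N+1$ of the $b_j$ are at least $1$. In the span of their coordinates, choose a $2N$-dimensional subspace orthogonal to $\nabla a$. Conditionally on the complementary component of $y$, the function $a$ is constant, and $-\ell$ is a constant plus $2N$ independent terms $b(y+e)^2/2$ with $b\ge1$.

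The Laplace transform of such a term, multiplied by $(1+\zeta)^{1/2}$, equals
$$
\Big(\frac{1+\zeta}{1+\zeta b}\Big)^{1/2}\exp\Big\{-\frac{e^2\zeta b}{2(1+\zeta b)}\Big\}.
$$
This is the transform of a compound Poisson law; the first factor has the L\'evy density $(e^{-x/b}-e^{-x})/(2x)$. Consequently,
$$
\tilde f(x):=\big\langle J_a(1+\zeta)^Ne^{\zeta(x-N)}\big\rangle\ge0,\qquad x\in\mathbb R .
$$
Let $N-\Xi$ have the Gamma distribution with shape $N$. Then $\E\tilde f^{(j)}(\Xi)=\langle J_a\zeta^j\rangle$, and in particular $\E\tilde f(\Xi)=1$.

By Lemmas \ref{L2} and \ref{L3}, there is an absolute integer $d$, independent of $N$, such that $|\tilde f^{(d)}(x)|\le C_NR^{-1}e^{|x|/10}$. Since $\tilde f\ge0$, its Taylor polynomial $\sum_{j<d}u_jx^j$ has mean modulus at most $2$ at $x=\Xi$ when $k_0$ is large. For large $N$, the density of $\Xi/\sqrt N$ is at least $c$ on $[-1,1]$. Hence $|u_j|\le CN^{-j/2}$, and so
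$$
|\langle J_a\zeta^j\rangle|\le CN^{-1/2}+C_N/R,\qquad 1\le j<d .
$$
Moreover, $|1+\zeta s|\ge c$ on $\Lambda$, which gives $g_a(s)=\sum_{j<d}(-s)^j\langle J_a\zeta^j\rangle+O(1/R)$. We choose $N$ first and $k_0\le R^2$ afterwards.
\end{proof}

\subsection{The quadrature generated by an optimal subspace}

We regard a polynomial of bounded degree as a binary form, so that a missing leading coefficient is a zero at infinity. The direction of $(s-A)^{-1}\mu$ is extended by continuity to the eigenvalues of $A$ and to $s=\infty$. Distances on $\mathbb R\cup\{\infty\}$ are measured in the angle $\arctan s$ modulo $\pi$.

\begin{theorem}\label{T1}
There exist a vector $u\ne0$ orthogonal to $V$ and $(v_0,v)\in\mathbb R^{k+1}$ such that $AX=XB+uv^T$ and $\mu=Xm+v_0u$. Put
$$
\rho(z)=v_0+v^T(z-B)^{-1}m=q(z)/\chi(z).
$$
The form $zq(z)$ of degree $k+1$ has distinct zeros $s_0=0,s_1,\dots,s_k\in\mathbb R\cup\{\infty\}$, called nodes, and
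\begin{equation}\label{9}
(a,a')=\sum_{j=0}^k\pi_j\,\big(\chi^2\,a[z]\,a'[z]\big)(s_j),\qquad \pi_j>0 .
\end{equation}
The directions $(s_j-A)^{-1}\mu$, $j\ge1$, span $V$. These $k$ nodes are $1/\poly$-separated, and moving them by $\eta$ moves the span by at most $\eta\cdot\poly$. Finally, let $A'$ be the compression of $A$ to $(V+\mathbb Ru)^\perp$, and let $\mathbb I$ be the convex hull of $0$ and the spectrum of $A'$. No nonzero node is interior to $\mathbb I$.
\end{theorem}
\begin{proof}
Vary $V$ with $\alpha,\tau$ fixed. By \eqref{2} and \eqref{3}, the derivative of the error is a negative multiple of
\begin{equation}\label{10}
\sum_j\frac{b_jh(b_j)}{P(b_j)}\dot B_{jj}+\langle z\dot G_0\rangle .
\end{equation}
Take the variation $X+\eta\,ex^T$ with $e\perp V$ and $x\in\mathbb R^k$. By \eqref{5}, the expression \eqref{10} equals $2(a_e,a^x)$, where
$$
a_e=e^T\mu+\sum_j\frac{(X^TAe)_j\,y_j}{\sqrt{P(b_j)}},\qquad a^x=x^Tm+\sum_j\frac{b_jx_jy_j}{\sqrt{P(b_j)}} .
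$$
Since $(B,m)$ has rank $k$, the functions $a^x$ form a hyperplane. The inner product is positive definite by \eqref{6}, so all $a_e$ are proportional. This gives $u,v_0,v$. Here $(v_0,v)\ne0$, because $\mu$ is cyclic for $A$ and $k<n$. We also write $\rho$ for the affine function with coefficients $\rho_0=v_0$ and $\rho_j=v_j/\sqrt{P(b_j)}$. Thus $\rho[z]=\rho(z)$ and $(\rho,a^x)=0$ for all $x$.

Suppose that $m_j=0$ in some orthonormal eigenbasis of $B$. Then $b_j\ne0$, and $0=(\rho,y_j)=\rho_j\|y_j\|^2$. Hence the $j$-th column of $X$ is an eigenvector of $A$ orthogonal to $\mu$, which is impossible. Therefore the $b_j$ are distinct, all $\gamma_j$ are nonzero, and $a\mapsto\chi a[z]$ is a bijection onto the forms of degree $k$. Formula \eqref{5} becomes $(a,a')=\mathcal L(a[z]a'[z])$, where
$$
\mathcal L(f)=\langle f\rangle+\sum_j\frac{h(b_j)}{\gamma_j^2}\lim_{z\to b_j}(z-b_j)^2f(z).
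$$
As $a^x[z]=zx^T(z-B)^{-1}m$, stationarity means that $\mathcal L(zqr/\chi^2)=0$ for every form $r$ of degree $k-1$.

If $zq$ had a nonreal or multiple zero, then $zq=\omega r$ with a nonzero nonnegative quadratic form $\omega$. Since $\omega$ is a sum of squares, we would get $0=\mathcal L(\omega r^2/\chi^2)>0$. Thus the nodes are real and distinct. Every form of degree $2k$ vanishing at the nodes is divisible by $zq$, which proves \eqref{9}. The weights are positive because the inner product is positive definite.

Put $\omega_j(z)=(z-s_j)/|i-s_j|$, with $\omega_j=1$ if $s_j=\infty$. By \eqref{9}, the affine functions $L_j$ defined by $L_j[z]=z\rho(z)/\omega_j(z)$ form an orthogonal basis. For $j\ge1$ we have $L_j=a^{x_j}$ with some $x_j\in\mathbb R^k$. The norm $\|a\|$ is equivalent, up to $\poly$, to the Euclidean norm of the coefficients; this follows from \eqref{6} and from $|\varphi(it)|\le(1+t^2)^{-k_0/4}$. Hence the normalized vectors $x_j$ form a basis with condition number at most $\poly$. The same holds for the directions $(s_j-B)^{-1}m$, which are those of the dual basis. The identity
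$$
(s-A)X(s-B)^{-1}m=\mu-\rho(s)u
$$
shows that $X$ maps them to the directions $(s_j-A)^{-1}\mu$. The limiting cases $s_j=b_r$ and $s_j=\infty$ mean $v_r=0$ and $v_0=0$, and give the same conclusion. The direction of $(s-A)^{-1}\mu$ has Lipschitz constant $\poly$ by the first reduction: multiply the vector by the distance to the nearest eigenvalue, or by $s$ near infinity. This proves separation and stability.

Finally, let $e$ be a unit vector orthogonal to $V$ and $u$, and let $t=e^TAe$. The variation $X+\eta\,ex^T$ preserves $m$ and replaces $z-B$ by $z-B+\eta^2(z-t)xx^T$. The expression \eqref{10} equals $\mathcal L(z\dot G_0)$, so differentiation with respect to $\eta^2$ gives $\mathcal L(z(z-t)r^2/\chi^2)\ge0$ for every form $r$ of degree $k-1$. For a finite node $s_j\ne0$, take $r=q/(z-s_j)$. We obtain $s_j(s_j-t)\ge0$, which is the last statement.
\end{proof}

From now on, we rescale $(v_0,v)$, and $u$ inversely, so that $|\rho(i)|=1$.

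\begin{lemma}\label{L5}
The functions $\rho$ and $1/\rho$ are tame on $\mathbb C\setminus\mathbb R$, and $R^{-C}\le\|\rho\|\le\poly$. At most $k_0+C$ nodes lie outside $[-2,2]$.
\end{lemma}
\begin{proof}
The squared norm of the functional $a\mapsto a[z]$ on complex affine functions is
$$
K(z)=|z\rho(z)|^2\sum_{j=0}^k\frac1{|\omega_j(z)|^2\|L_j\|^2}.
$$
It is tame by Lemma \ref{L2}, and the choice $a=1$ gives $K\ge1$. Since $|\omega_j|^{\pm1}\le CH$, a comparison of $K(z)$ with $K(i)$ shows that $\rho^{\pm1}$ are tame. Lemma \ref{L2} at $z=i$ gives $\|\rho\|\ge R^{-C}$. From $K(i)\ge1$ we get $\|L_j\|^2\le k+1$ for some $j$. Either $j=0$ and $L_0=\rho$, or $\rho=\omega_jx_j^T(z-B)^{-1}m$ with $|x_j|\le\poly$. In both cases $\|\rho\|\le\poly$.

Consider the functions $a=\sum_{j>k_0}a_jy_j$ with $\sum a_j\gamma_jb_j^l=0$ for $0\le l<d$. They form a space of dimension at least $k-k_0-d$, and $a[z]=z^{-d}\sum a_j\gamma_jb_j^d/(z-b_j)$. The function $a'=\sum b_ja_jy_j$ satisfies $a'[z]=za[z]$. Normalize $\sum a_j^2=1$. For a large absolute $d$, Lemma \ref{L3} bounds the first term of \eqref{5} by $C/R$ for both $\|a\|^2$ and $\|a'\|^2$. For $j>k_0$ we have $|b_j|\le1$, and $h(b_j)$ is close to $1$ by Lemma \ref{L4}. Hence $\|a'\|<2\|a\|$. If fewer than $k-k_0-d$ nodes belonged to $[-2,2]$, we could make $\chi a[z]$ vanish at all of them, and \eqref{9} would give $\|a'\|\ge2\|a\|$.
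\end{proof}

We now express the nodes through the resolvent of the known matrix $A$. Let $G$ be the function $\sum\gamma_j^2/(z-b_j)$ shifted by a real constant so that $\re G(i)=0$. It is tame by the definition of $R$. The difference $l=G-PG_0$ is a polynomial of degree at most one. Put
\begin{gather*}
e_1(s)=\Big\langle\frac{\rho}{1+\zeta s}\Big\rangle,\qquad
e_2(s)=se_1(s)+\Big\langle\frac{\rho G}{1+\zeta s}\Big\rangle+\sum_j\gamma_j\rho_jh(b_j),\\
F(s)=P(s)\,\mu^T(s-A)^{-1}\mu+l(s),\qquad \Phi=e_2-e_1F .
\end{gather*}
The secular equation is $\Phi=0$. We shall compare the triples
\begin{gather*}
(Y_1,Y_2,Y_3)=\Big(\frac h\Phi,\ \frac{hF}\Phi,\ \frac{\Phi'}\Phi+\mathrm{tr}\,(s-A)^{-1}\Big),\\
(Z_1,Z_2,Z_3)=\Big(\frac1{s\rho},\ \frac G{s\rho},\ \frac{q'}q\Big).
\end{gather*}
Let $\Omega=\{0<|s|\le4,\ |\im s|\le|\re s|\}$. The \emph{rhombus} of a real interval has this interval as a diagonal and sides of slope $\pm1/2$.

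\begin{lemma}\label{L6}
There exist at most six disjoint open intervals in $(-2,2)$, whose closures avoid $0$, that contain all but $k_0+C$ nodes. Inside their rhombi, the differences $Y_r-Z_r$ are holomorphic. On the union $\Gamma$ of the boundaries of the rhombi, $Y_1,Y_2$ and $\Phi'/\Phi$ are tame. Moreover, $Y_1,Y_2$ are tame on $\Omega\setminus\mathbb R$.
\end{lemma}
\begin{proof}
The relations $(\rho,a^x)=0$ read $\gamma_je_1(b_j)+b_jh(b_j)\rho_j=0$. The kernel $K_s=1/(1+\zeta s)=z/(z-s)$ satisfies
$$
\frac{K_s}{z-b}=\frac{K_s-K_b}{s-b},\qquad K_sK_b=\frac{sK_s-bK_b}{s-b}.
$$
Applying these identities term by term, with $\nu(s)=\sum_{j\ge1}\rho_j^2/(s-b_j)$, we get
\begin{gather*}
e_1=h\rho-\sum_j\frac{\gamma_j\rho_jh(b_j)}{s-b_j},\qquad
\langle\rho GK_s\rangle=e_1G+\sum_j\frac{\gamma_j\rho_jb_jh(b_j)}{s-b_j},\\
\langle\rho^2K_s\rangle=e_1\rho+\sum_j\frac{\rho_j^2b_jh(b_j)}{s-b_j}.
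\end{gather*}
Consequently,
\begin{equation}\label{11}
e_2=sh\rho+e_1G,\qquad g_\rho=sh\nu+e_1\rho .
\end{equation}
Let $\Delta=u^T(s-A)^{-1}u$, and let $A_\perp$ be the compression of $A$ to $V^\perp$. The Schur complement formula gives
\begin{gather*}
F-G=P\rho^2\Delta,\qquad \det(s-A)=|u|^2\chi\det(s-A')/\Delta,\\
\frac1\Delta=\frac1{u^T(s-A_\perp)^{-1}u}-\sum_j\frac{P(b_j)\rho_j^2}{s-b_j}.
\end{gather*}
Consider $T=\nu+1/(P\Delta)$, which vanishes at infinity. The residues produced by the last sum at the $b_j$ cancel those of $\nu$. The remaining poles are simple and lie at eigenvalues of $A'$ and at the two zeros of $P$. All their residues are negative; at the zeros of $P$, this follows from $P'\Delta<0$. Hence $\im T/\im s>0$. Put $\Psi=T-g_\rho/(sh)$. Then \eqref{11} yields
\begin{equation}\label{12}
\Phi=sh\rho\,P\Delta\Psi,\qquad Y_1=Z_1+\frac{e_1}{s^2h\Psi},\qquad Y_2=Z_2+\frac{e_2}{s^2h\Psi},
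\end{equation}
and $Y_3-Z_3$ is the logarithmic derivative of $shP\Psi\det(s-A')$.

Take a small absolute $\varepsilon_0$ in Lemma \ref{L4}. The function $(g_\rho/h-\|\rho\|^2)/s$ is real on the real axis. By the Cauchy estimate, its derivative is at most $C\varepsilon_0\|\rho\|^2/|s|^2$ on $\Omega$. Therefore
\begin{equation}\label{13}
\im\Psi(s)/\im s\ge\|\rho\|^2/(2|s|^2),\qquad s\in\Omega\setminus\mathbb R .
\end{equation}
Thus $\Psi$ has only real zeros in $\Omega$ and increases between its poles.

Enlarge $\mathbb I$ slightly so that $0$ becomes interior to it while no other node does. On each side of $\mathbb I$ within $(-2,2)$, the function $\Psi$ has at most one pole and hence at most two zeros. Removing $\mathbb I$ and these zeros leaves at most six intervals. By Theorem \ref{T1} and Lemma \ref{L5}, they miss at most $k_0+C$ nodes. In their rhombi, $1/\Psi$ is holomorphic, and $shP\Psi\det(s-A')$ is holomorphic and has no zeros. This proves the statement about $Y_r-Z_r$.

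Polarization of Lemma \ref{L4} gives $|e_1|\le2\|\rho\|$ on $\Omega$. Now \eqref{11}--\eqref{13} and Lemma \ref{L5} show that $Y_1,Y_2$ are tame. Finally, every factor of $\Phi$ in \eqref{12} has a tame logarithmic derivative on $\Gamma$. For $\rho$ and $h$ we use the Cauchy estimate, and for $\Delta$ and $\Psi$ we use the Schwarz--Pick inequality in a disc of radius $c|\im s|$.
\end{proof}

\subsection{The method of successive approximations}

Let $\Pi(s)=\prod(s-t)^{d_1}$, where $t$ runs over the endpoints of the intervals in Lemma \ref{L6} and $d_1$ is a large absolute integer. On $\Gamma$, the weight $H$ is at most $C$ divided by the distance to the nearest endpoint. The finite poles of $Z_r$ are simple and lie at the nodes. The residue theorem therefore gives, outside the rhombi,
\begin{equation}\label{14}
Z_r(z)=Q_r(z)+\frac1{2\pi i\,\Pi(z)}\oint_\Gamma\frac{\Pi(s)Y_r(s)}{z-s}\,ds,\qquad r=1,2,3 .
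\end{equation}
Here $Q_r$ is rational and bounded at infinity. Its poles lie at the endpoints and at the nodes outside the intervals, so its degree is at most $k_0+C$.

In the opposite direction, for $J=1,\rho,\rho G$ and an integer $D$,
\begin{equation}\label{15}
\Big\langle\frac J{1+\zeta s}\Big\rangle=\sum_{j<D}(-s)^j\langle J\zeta^j\rangle+\frac1{2\pi if_0}\int_\Lambda\varphi J\,\frac{(-\zeta s)^D}{1+\zeta s}\,d\zeta .
\end{equation}
The integrands are determined by $Z_1,Z_2,Z_3$, since by \eqref{4}, with a real constant $c_*$,
\begin{equation}\label{16}
\begin{gathered}
\rho=\frac1{zZ_1},\qquad G=\frac{Z_2}{Z_1},\qquad (\log q)'=Z_3,\\
2\log\varphi=\log\rho-\log(q/z^k)-\zeta(G+c_*).
\end{gathered}
\end{equation}
The logarithms are continued from $\pm i$ along segments in $\Omega'$.

We call the following data the \emph{parameters} of $V$:
\begin{itemize}
\item the numbers $k,\alpha,\tau,R,b_1,b_2,f_0,c_*$, the polynomial $l$ and the constant term in the definition of $e_2$;
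\item the initial values of the logarithms in \eqref{16} and the coefficients $\langle J\zeta^j\rangle$ in \eqref{15};
\item the endpoints of the intervals, the nodes outside the intervals and the functions $Q_r$.
\end{itemize}
They consist of a number of real scalars that is bounded in terms of $d_1,D,k_0$.

\begin{lemma}\label{L7}
The integers $d_1,D,k_0$ can be chosen as absolute constants so that the following holds. Suppose that the parameters are given, together with holomorphic approximations to $h,e_1,e_2$ having uniform error at most $\eta\le1$ on $\Omega$. Then \eqref{14}--\eqref{16} produce holomorphic approximations with error at most $\eta/8$, using only contour points at which $H\le1/\eta$. Omitting the integrals in \eqref{15} gives approximations with error at most $1$.
\end{lemma}
\begin{proof}
Denote the approximations by hats, and put $\hat\Phi=\hat e_2-\hat e_1F$. We have
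$$
\hat\Phi/\Phi-1=\big((\hat e_2-e_2)Y_1-(\hat e_1-e_1)Y_2\big)/h,
$$
and the modulus of this function is at most $\eta(RH)^C$ by Lemma \ref{L6}. Take a large absolute $C_1$. At the points of $\Gamma$ where $\eta(RH)^{C_1}\le1$, the functions $\hat h/\hat\Phi$, $\hat hF/\hat\Phi$ and $\hat\Phi'/\hat\Phi$ approximate $Y_1$, $Y_2$ and $\Phi'/\Phi$ with error at most $\eta(RH)^C$. For the third one we apply the Cauchy estimate to $\log(\hat\Phi/\Phi)$. At the other points we use the approximation $0$. Since the true functions are tame and $1<\eta(RH)^{C_1}$ there, the same error bound holds with a larger absolute exponent. The trace term of $Y_3$ is known and is integrated by residues.

Choose $d_1$ larger than this exponent. Then \eqref{14} gives holomorphic functions $\hat Z_r$ with
$$
|\hat Z_r-Z_r|\le\eta(RH)^C\quad\text{on }\Omega' .
$$

Next, use \eqref{16} at the points of $\Lambda$ where $\eta(RH)^{C_2}\le1$, with a large absolute $C_2$. The functions $Z_1^{\pm1}$ and $Z_2$ are tame. The segment from $\pm i$ to $z$ has length at most $CH(z)$, and $H\le H(z)$ on it by convexity. Hence $\rho$, $G$ and $\log\varphi$ are obtained with error at most $\eta(RH)^C\le1$. At the other points we approximate $\varphi J$ by $0$. In both cases,
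$$
|\widehat{\varphi J}-\varphi J|\le\eta\,|\varphi|\,(RH)^{C_3},\qquad J=1,\rho,\rho G .
$$
The exponent $C_3$ depends on neither $D$ nor $k_0$, because the parameters contribute no error.

For $\zeta\in\Lambda$ and $s\in\Omega$, we have $|1+\zeta s|\ge c$. By Lemma \ref{L3}, the new errors in $h,e_1,e_2$ are at most $C_DR^{C_4-D}\eta$, where $C_4>C_3$ is also independent of $D$ and $k_0$. Fix $D\ge C_4+1$. Then choose $k_0$ so large that all the preceding lemmas apply and $C_D/\sqrt{k_0}\le1/8$. The last statement is the same estimate with $\eta=1$ and zero integrands.
\end{proof}

\begin{theorem}\label{T2}
There exist deterministic algorithms which, given two Gaussian classes, $k$ and $\varepsilon$, return a $k$-dimensional subspace $\hat V$ satisfying
\begin{enumerate}
\item[(a)] $\err(\hat V)\le(1+\varepsilon)\,\err_k$, in time polynomial in the input length, $\kappa$ and $1/\varepsilon$;
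\item[(b)] $\err(\hat V)\le\err_k+\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.
\end{enumerate}
The degrees of the polynomials are absolute constants.
\end{theorem}
\begin{proof}
For (a), we construct the list required in Section 2. First assume that the parameters are known. After $O(\log(1/\eta))$ applications of Lemma \ref{L7}, the error is at most a prescribed $\eta=1/\poly$.

For a subinterval $(x,x')$ of one of the intervals, integrate around its rhombus. By Lemma \ref{L6},
$$
\frac1{2\pi i}\oint\big((s-x)(x'-s)\big)^{d_1}Y_3(s)\,ds=\sum_{x<s_j<x'}\big((s_j-x)(x'-s_j)\big)^{d_1}.
$$
The estimates for $\Phi'/\Phi$ in Lemmas \ref{L6} and \ref{L7} apply to this contour as well, so we know the integral with error at most $\eta R^C$. For an interval of length $\sigma$, it is zero if there is no node, and at least $(\sigma/4)^{2d_1}$ if the middle half contains a node. We take $\sigma=1/\poly$ much smaller than the separation of the nodes, choose $\eta$ accordingly, and scan overlapping intervals. This locates all nodes with accuracy $\sigma$, except those within $\sigma$ of an endpoint. By separation, there are boundedly many of the latter, and we add them to the parameters. Theorem \ref{T1} now recovers $V$ with any required accuracy $1/\poly$.

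Let us check that all parameters have size at most $\poly$. For the coefficients in \eqref{15}, use the imaginary axis, on which $|\varphi(it)|\le(1+t^2)^{-k_0/4}$ and $|\rho|,|G|\le\poly\cdot(1+|t|)$. The nodes are recorded as angles. The functions $Q_r$ are at most $\poly$ near $z=i$ by \eqref{14}. Writing their denominators as products of factors $(z-t)/|i-t|$, we see that the coefficients of their numerators are at most $\poly$. The remaining bounds follow from Section 2 and Lemma \ref{L2}.

Next, the procedure needs only inverse polynomial precision. At the points it uses, $H\le1/\eta$. There, the true integrands, the logarithms in \eqref{16} and the reciprocals of all denominators have moduli and Lipschitz constants at most $\poly$, with respect to both the point and the parameters. Replace the integrals by Riemann sums, and perturb the parameters and the arithmetic, all on a scale $\eta'$. This adds at most $\eta'\cdot\poly$ in each round. The error estimates of Lemma \ref{L7} are pointwise, so they also apply to the sums, and the outputs remain holomorphic since they are explicit rational functions. With a sufficiently small $\eta'=1/\poly$, each round still halves the error bound.

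We now enumerate the boundedly many parameters on a grid of mesh $\eta'$. We abort any run that divides by zero or exceeds the polynomial bounds valid for the correct parameters. The resulting list has polynomial size and contains the required approximation to $V$. We evaluate its members by Lemma \ref{L1}, choose the best one, and enlarge it to the originally prescribed dimension. This proves (a).

For (b), take $\Sigma_0=I$. Suppose that the ratio of the class variances along some direction is at least $\varepsilon^{-3}$ or at most $\varepsilon^3$. Along this direction, assign a point to the narrow class when it lies within $\varepsilon^{-1/2}$ standard deviations of the mean of that class. Both error probabilities are at most $\varepsilon$, by the Chebyshev inequality and the bound for the Gaussian density. If all variance ratios are at most $2\varepsilon^{-3}$ and $|\delta|^2\ge8\varepsilon^{-4}$, then the midpoint test along $\delta$ has error at most $\varepsilon$. In either case, any subspace containing the indicated direction suffices. Otherwise $\kappa\le C\varepsilon^{-4}$ is admissible, and (a) applies.
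\end{proof}

\section{Conclusions}

We have shown that the minimal Bayes error over $k$ linear features for two equiprobable Gaussian classes admits a fully polynomial approximation scheme. The result concerns the error itself and uses no additional features. Its additive form requires no assumptions on the means or the positive definite covariance matrices.

The method rests on the quadrature generated by the decision surface. Its positivity makes the nodes real and gives the stability of the secular equation, while the smoothness of the likelihood ratio distribution leaves only a bounded number of scalars to be searched.

This number is large, so the theorem is a statement about complexity and does not provide a practical algorithm. We have not treated unequal prior probabilities, and we leave open whether the running time can be made polynomial in $\log(1/\varepsilon)$.

\end{document}
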